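\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Tensor Order $n/2+o(n)$ Gives Universal Equivariant\\ Neural Networks for Every Permutation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks that respect a group $G$ of permutations of $n$ objects commonly store their features in tensor powers of $\R^n$. We show that, for every $G$ and for inputs and outputs of any fixed order, hidden layers of order $n/2+o(n)$ are enough to approximate every continuous equivariant function. This matches the known lower bound for the alternating group, and so determines the worst-case order asymptotically for each input order.
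\end{abstract}

\section{Introduction}

Many learning problems concern $n$ objects that may be relabelled by the elements of a group $G\le S_n$. For sets \cite{deepsets} and graphs \cite{ign} the group is $S_n$. For interactions between several sets it is a product of symmetric groups \cite{hartford}, and for data with an orientation it is the alternating group $A_n$ \cite{jelly}. In each case one can build equivariant networks whose layers are the spaces $(\R^n)^{\otimes k}$. The order $k$ governs their cost.

Two questions have shaped the theory of these networks: which linear layers are available, and which functions can be obtained by composing them. The first is settled. The weights are indexed by the orbits of $G$ on tuples \cite{sharing,ign}, and Pearce-Crump \cite{pc} derived them for $S_n$ from partition diagrams. That paper stresses that the answer changes when the orders of two adjacent layers add up to more than $n$, and it names the storage of high-order tensors as the main obstacle to using the layers. This raises the question of how high an order is ever needed.

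Maron, Fetaya, Segol and Lipman \cite{univ} showed that, for inputs in $\R^n$, order $n(n-1)/2$ gives universality for every $G$, whereas $A_n$ needs order at least $(n-2)/2$. Keriven and Peyr\'e \cite{keriven} treated tensor inputs for $S_n$, and Ravanbakhsh \cite{mlp} obtained order $n$ for every group from the regular representation. For $S_n$ itself, networks correspond to Weisfeiler--Leman tests \cite{azizian,geerts}, so results from logic apply. Graphs need linear order \cite{cfi}, and successive upper bounds \cite{pvv,kn,ss} have reached $0.15n+o(n)$. For inputs of order $r$, the work of Pikhurko and Verbitsky \cite{pv} gives $(1-\frac1{2r})n+O(r^2)$. These bounds do not transfer to subgroups, because membership of a subgroup can depend on almost all of the $n$ indices at once. Moreover, networks can fail to be universal even when their weight matrices determine the group \cite{twoclosed}.

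In this paper, we close the gap between $n/2$ and $n$. Write $\kappa(G,r,l)$ for the least order at which $G$-equivariant networks from $(\R^n)^{\otimes r}$ to $(\R^n)^{\otimes l}$ are universal. We prove in Theorem \ref{main} that, for all fixed $r\ge1$ and $l\ge0$,
\[
\max_{G\le S_n}\kappa(G,r,l)=\left(\tfrac12+o(1)\right)n .
\]
To our knowledge, no bound of the form $cn$ with $c<1$ that holds for all groups has been published, even for graphs.

A weight matrix between two layers of order $n/2$ sees all $n$ objects, but each layer sees only half of them, and the two halves may match the input in different ways. Our main new idea is to choose the halves at random, using the invariants of the input's automorphism group in the exterior algebra. With this choice, the two halves can be checked separately, and their disagreement is harmless.

\section{Bochert's Argument}

The factor $1/2$ has a long history in the theory of permutation groups. In 1889, Bochert \cite{bochert} bounded the order of a primitive group that does not contain $A_n$ by showing that its elements are determined by their values on half of the points. His proof uses the following observation: if $z$ is the only point moved by both $g$ and $h$, then
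\begin{equation}\label{comm}
ghg^{-1}h^{-1}=(z\;\;g(z)\;\;h(z)).
\end{equation}

We write $[n]=\{1,\dots,n\}$. For a permutation group $K$, we write $K_{(S)}$ for the pointwise stabiliser of $S$, and $K^V$ for the group induced on an invariant set $V$.

\begin{definition}
A set $S$ is a \textbf{base} of $K$ if $K_{(S)}=1$. The $3$-cycles in $K$ generate a product $\prod_i\Alt(C_i)$, where the sets $C_i$ are disjoint and have at least three points. We call these sets the \textbf{blocks} of $K$. They are permuted by $K$.
\end{definition}

We need a small refinement of Bochert's bound.

\begin{proposition}\label{boch}
If $K\le\Sym(Z)$ contains no $3$-cycle, then it has a base of size at most $|Z|/2$. If $K$ has no fixed point, this base can be chosen to meet every orbit.
\end{proposition}

\begin{proof}
Order $Z$. Let $S^+$ consist of the points that are moved by the pointwise stabiliser of their predecessors, and define $S^-$ in the same way using successors. Both are bases, by induction along the order. They are disjoint by (\ref{comm}), which proves the first claim.

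Neither set contains a whole orbit, since $S^+$ misses its last point and $S^-$ misses its first. Add to each set one point from every orbit that it does not meet. If every orbit $O$ has at least two points, we still have $|S^+\cap O|+|S^-\cap O|\le|O|$. Take the smaller set.
\end{proof}

\begin{remark}\label{square}
No element $g\in K$ can stabilise every block of $K$ and act as a $3$-cycle on the remaining points. Otherwise $g^2$ would be even on every block, and $K$ would contain a $3$-cycle outside its blocks.
\end{remark}

\section{Universality of Permutation Group Equivariant Neural Networks}

A permutation $g$ acts on tensors by $(gA)_{g(I)}=A_I$. Each orbit $\mathcal O$ of $G$ on pairs of tuples gives an equivariant matrix $X_{\mathcal O}=\sum_{(I,J)\in\mathcal O}E_{I,J}$, where $E_{I,J}$ is a matrix unit. For $G=S_n$, these are the orbit basis matrices of \cite{pc}.

\begin{definition}
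Fix a continuous activation function that is not a polynomial, and let $k\ge r,l$. A \textbf{$G$-network of order $k$} from $(\R^n)^{\otimes r}$ to $(\R^n)^{\otimes l}$ is an alternating composition of affine $G$-equivariant maps and entrywise activations, whose hidden layers are finite direct sums of spaces $(\R^n)^{\otimes j}$ with $j\le k$. These networks are \textbf{universal} if they approximate every continuous $G$-equivariant map uniformly on compact sets. The least such $k$ is $\kappa(G,r,l)$.
\end{definition}

From now on we fix $r\ge1$ and $0<\eps<1/20$, and assume that $n$ is large in terms of them. A quantity is \emph{bounded} if it is bounded in terms of $r$ and $\eps$ only. All of our estimates are uniform in the group and in the inputs.

\subsection{Strategies}

We first turn universality into a combinatorial problem. A \textbf{structure} on $\Delta\subseteq[n]$ is a function on $\Delta^r$ with values in any set; a tensor is one example. An injective partial map $p$ is a \textbf{partial isomorphism} from $A$ to $B$ if $B_{p(I)}=A_I$ for all $I\in(\dom p)^r$.

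\begin{definition}
A \textbf{$k$-system} is a non-empty set $\F$ of injective partial maps of $[n]$, called \textbf{positions}, with the following properties. Every domain has size at most $k$, and $\F$ is closed under restriction. For each $p\in\F$ with $|\dom p|<k$, there is a permutation $\theta$ such that $p\cup\{z\mapsto\theta(z)\}\in\F$ for all $z\in[n]$.

A \textbf{$(G,k)$-strategy} from $A$ to $B$ is a $k$-system of partial isomorphisms that allows \textbf{jumps}: for every $p\in\F$ and every set $D$ of size at most $k$, there is a $q\in\F$ with domain $D$ such that a single element of $G$ extends both $p$ and $q$.
\end{definition}

Within the size limit, a position can be extended to contain prescribed points in its domain or in its range. Without jumps, this is Hella's bijective pebble game \cite{hella}. The next proof follows the usual route from separation to approximation \cite{keriven,azizian}.

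\begin{proposition}\label{net}
Suppose that, for every $G'\le G$, the existence of a $(G',k-l)$-strategy from $A$ to $B$ implies that $B\in G'A$. Then $G$-networks of order $k$ are universal.
\end{proposition}

\begin{proof}
For $j\le k$, let $\mathcal N_j$ be the set of limits, uniformly on compact sets, of networks with output order $j$. These sets contain the invariant constants and are preserved by equivariant linear maps. By the universal approximation theorem \cite{leshno}, they are also closed under applying a continuous function of several members entrywise.

Write $(A,I)\approx(B,J)$, for $I,J\in[n]^j$, if $f(A)_I=f(B)_J$ for all $f\in\mathcal N_j$. The set $\mathcal N_l$ is an algebra of $G$-invariant functions of the pair $(A,I)$. By the Stone--Weierstrass theorem, it is enough to show that equivalent pairs $(A,I_0)\approx(B,J_0)$ with $I_0,J_0\in[n]^l$ lie in the same orbit.

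Let $\F$ consist of the maps $I\mapsto J$ with $(A,I)\approx(B,J)$. The invariant constants show that $J\in GI$, so these maps are well defined and injective. Deleting, repeating and permuting indices preserves $\approx$, since reindexing is linear and equivariant. Hence $\F$ is closed under restriction, and its members are partial isomorphisms because the identity lies in $\mathcal N_r$.

Among the finitely many pairs $(A,I)$ and $(B,I)$ with $I\in[n]^j$, each equivalence class has an indicator $f\in\mathcal N_j$. Summing $f$ over its last index shows that equivalent pairs have equally many one-point extensions in each class. This gives $\theta$. For a jump from $I\mapsto J$, let $I'$ list $D$, let $f$ indicate the class of $(A,I')$, and let $\mathcal O$ be the orbit of $(I,I')$. Then $(X_{\mathcal O}f(B))_J=(X_{\mathcal O}f(A))_I\ge1$. So there is a $J'$ with $(J,J')\in\mathcal O$ and $(A,I')\approx(B,J')$.

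Thus $\F$ is a $(G,k)$-strategy. After moving $B$ by an element of $G$, we may assume that $J_0=I_0$. The maps $p$ of size at most $k-l$ with $p\cup\mathrm{id}_{I_0}\in\F$ form a $(G_{(I_0)},k-l)$-strategy, and so $B\in G_{(I_0)}A$.
\end{proof}

\begin{example}
Suppose that $r=1$ and $2k\ge n$. A jump from one half of $[n]$ to the other gives an element $g\in G$ with $B=gA$. For $r\ge2$ this fails, since the entries with indices in both halves are never compared. Keeping a set $S$ in both domains would coordinate the halves, but it raises the order to $(n+|S|)/2$, and a base of $\Aut(A)$ can have linear size.
\end{example}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Procedure 1: How to Obtain a Group Element from a Strategy.}
\begin{enumerate}
\item Find an isomorphism that lies in $G$ up to its signs on the blocks of $G$ (Sections \ref{signs} and \ref{upto}).
\item Fix a few points, so that the automorphism group splits into pieces of bounded size (Section \ref{struct}).
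\item Choose a balanced set whose orientation cannot be reversed by an automorphism (Section \ref{orient}).
\item Check the signs with one jump, starting from this set (Section \ref{threshold}).
\end{enumerate}}}
\end{center}

\subsection{The Signs on the Blocks}\label{signs}

Let $A$ be a structure on $\Delta$, let $C_1,\dots,C_m$ be the blocks of $\Aut(A)$, and let $Z$ be the rest of $\Delta$. Put $\Gamma=\prod_i\Sym(C_i)$ and $\Gamma_0=\prod_i\Alt(C_i)$. For $\sigma\in\Gamma$, let $s(\sigma)\in\mathbb F_2^m$ list its parities on the blocks. We identify a vector $x\in\mathbb F_2^m$ with its support, and give it the weight $w(x)=\sum_{i\in x}(|C_i|-2)$. With $w_*=w([m])$, we have
\begin{equation}\label{half}
m+w_*/2=|\Delta\setminus Z|/2 .
\end{equation}

A set \textbf{reads} $x$ if it misses at most one point of $C_i$ for each $i\in x$. The values of $\sigma\in\Gamma$ on such a set determine $x\cdot s(\sigma)$. A position reads $x$ if its domain does. A set that meets every block can be made to read $x$ by adding at most $w(x)$ points.

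For $I\in\Delta^r$, let $N(I)$ be the largest subset of $[m]$ that is read by the entries of $I$, so that $w(N(I))\le r$. For $N=N(I)$, put
\[
\Gamma_N=\{\sigma\in\Gamma : A_{\sigma(I')}=A_{I'}\text{ whenever }N(I')\subseteq N\}.
\]
This is a group, since the tuples $I'$ form a $\Gamma$-invariant set. Membership depends only on the parities in $N$. Indeed, if $\sigma$ and $\sigma'$ have the same parities in $N(I')$, then $\sigma'(I')\in\Gamma_0\sigma(I')$.

\begin{definition}
A vector is \textbf{local} if, for some $N=N(I)$, it is supported in $N$ and is orthogonal to $s(\Gamma_N)$. A vector is \textbf{accessible} if it is a sum of local vectors in which every partial sum has weight at most $w_*/2+\eps n$.
\end{definition}

The local vectors are permuted by $\Aut(A)$, and they span
\[
\D=s(\Aut(A)\cap\Gamma)^\perp .
\]
The idea that random sums keep parity equations at about half of the full width comes from proof complexity; see \cite{bi,beck}.

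\begin{proposition}\label{walk}
Let $t\le n$. Suppose that each of $f_1,\dots,f_t$ is a sum of local vectors whose supports have a union of bounded weight. If $J\subseteq[t]$ is uniformly random, then, with probability $1-o(1)$, adding the terms of $\sum_{j\in J}f_j$ in order shows that this vector is accessible.
\end{proposition}

\begin{proof}
Let $R$ be the bound. For fixed $u$, each coordinate of $\sum_{j\in J,\,j\le u}f_j$ is either zero or a fair bit, so the expected weight is at most $w_*/2$. One choice changes the weight by at most $R$. By the bounded differences inequality \cite{mcd}, the weight exceeds $w_*/2+\eps n/2$ with probability at most $\exp(-\eps^2n/(2R^2))$. Take a union bound over $u$. The intermediate partial sums add at most $R\le\eps n/2$.
\end{proof}

\begin{proposition}\label{rigid}
Let $B$ be another structure on $\Delta$. Let $q$ be a position in a $k$-system whose domain contains a point $c_i$ of each block $C_i$, with
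\[
|\dom q|+w_*/2+2\eps n\le k .
\]
Suppose that every extension of $q$ maps points of $\Delta$ to $\Delta$, and is there a partial isomorphism from $A$ to $B$.
\begin{enumerate}
\item[(a)] Each $q(c_i)$ lies in a block $C_i'$ of $\Aut(B)$. For every extension $p$ and every $z\in\Delta\cap\dom p$, we have $z\in C_i$ if and only if $p(z)\in C_i'$.
\item[(b)] Suppose also that any two extensions agree on $Z$ wherever both are defined. Then there is an isomorphism $\varphi$ from $A$ to $B$ such that every extension $p$ agrees on $\Delta$ with $\varphi\sigma$ for some $\sigma\in\Gamma$. Moreover, $x\cdot s(\sigma)=0$ for every accessible $x$ that $p$ reads.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Extend $q$ to three points of $\Delta$. We can extend it further to contain any $r$-tuple in its domain or range. So the $3$-cycle on the three points preserves $A$ if and only if the $3$-cycle on their images preserves $B$. The claim follows, since two points share a block exactly when they lie in such a $3$-cycle.

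(b) Let $\theta$ be the permutation attached to $q$. It preserves $\Delta$, maps $C_i$ onto $C_i'$, and agrees with every extension on $Z$. Replace $B$ by $\theta^{-1}B$ and each position $p$ by $\theta^{-1}p$. Now $B$ is $\Gamma_0$-invariant, and every extension $p$ agrees on $\Delta$ with some $\sigma_p\in\Gamma$. Call $x$ \emph{decided} if some extension reads $x$, and $x\cdot s(\sigma_p)$ takes the same value $b(x)$ for all extensions $p$ that do.

For $N=N(I)$, let $\Sigma_N$ be the set of $\sigma\in\Gamma$ with $B_{\sigma(I')}=A_{I'}$ whenever $N(I')\subseteq N$. Again, membership depends only on the parities in $N$. If $p$ reads $N$, then $\sigma_p\in\Sigma_N$: restrict $p$ to $\dom q$ and the blocks in $N$, and then extend it to contain $I'$. So $\Sigma_N$ is non-empty, and hence is a coset of $\Gamma_N$. A position that reads a subset of $N$ can likewise be restricted and then extended to read $N$. It follows that every local vector $e$ is decided, and that $\sigma\in\Gamma$ is an isomorphism exactly when
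\begin{equation}\label{eqs}
e\cdot s(\sigma)=b(e)\quad\text{for all local }e.
\end{equation}

Suppose that $x$ is decided, that $w(x)\le w_*/2+\eps n$, and that $e$ is local. Any extension that reads $x+e$ can be restricted and extended, without changing its parities on $x+e$, to one that reads both $x$ and $e$. This needs at most $|\dom q|+w(x)+r\le k$ points. Hence $x+e$ is decided, and
\begin{equation}\label{add}
b(x+e)=b(x)+b(e).
\end{equation}

If (\ref{eqs}) had no solution, there would be local vectors $e_1,\dots,e_t$, with $t\le m+1$, such that $\sum e_j=0$ and $\sum b(e_j)=1$. Some set $J$ and its complement both satisfy the conclusion of Proposition \ref{walk}. They have the same sum $x$, and (\ref{add}) gives two different values for $b(x)$, a contradiction. Let $\varphi$ solve (\ref{eqs}). By (\ref{add}), $b(x)=x\cdot s(\varphi)$ for every accessible $x$, so we may take $\sigma=\varphi^{-1}\sigma_p$.
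\end{proof}

\subsection{Isomorphism up to Signs}\label{upto}

To apply Proposition \ref{rigid}(b), we need Bochert's argument for partial maps. We keep the notation of Section \ref{signs}.

\begin{definition}
A \textbf{local system over} $X\subseteq Z$ is a set of partial automorphisms of $A$, each with at most $3r+1$ points, that is closed under inverses and restrictions. We require that each member with at most $3r$ points extends within the system to any further point, and that each member fixes $X$ pointwise and preserves every block, wherever it is defined. A point is \textbf{movable over} $X$ if it is moved by a member of such a system.
\end{definition}

\begin{proposition}\label{mov}
If $Z=X_1\sqcup\{z\}\sqcup X_2$, then $z$ is not movable over both $X_1$ and $X_2$.
\end{proposition}

\begin{proof}
Suppose that $g:z\mapsto z'$ lies in a system over $X_1$ and that $h:z\mapsto z''$ lies in a system over $X_2$, where $z',z''\ne z$. Then $z'\in X_2$ and $z''\in X_1$. Put $\tau=(z\;z'\;z'')$.

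Given $I\in\Delta^r$, let $V$ be the union of its entries and the blocks in $N(I)$. Each of these blocks adds at most one point to at least two entries, so $|V|\le3r/2$. Extend $h^{-1}$, $g^{-1}$, $h$ and $g$ in turn until $c=ghg^{-1}h^{-1}$ is defined on $V$. Each of $g$ and $h$ then has at most $2|V|+1\le3r+1$ points.

Both maps extend to permutations that preserve the blocks and fix $X_1$ or $X_2$ respectively. So (\ref{comm}) shows that $c=\tau$ on $V\cap Z$, and on the blocks $c$ agrees with a commutator in $\Gamma$, which lies in $\Gamma_0$. Hence $A_{\tau(I)}=A_{c(I)}=A_I$. As $I$ was arbitrary, $\tau$ is a $3$-cycle in $\Aut(A)$ outside the blocks, which is impossible.
\end{proof}

Now let $\F$ be a $(G,k)$-strategy from a tensor $A$ to a tensor $B$, where $k\ge(\frac12+10\eps)n$. To distinguish the two kinds of blocks, we call the blocks of $G$ \textbf{regions}. Let $\Omega$ be their union, and put
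\[
Y=\prod_{E\text{ a region}}\Sym(E).
\]
By Remark \ref{square} and Proposition \ref{boch}, there is a set $S_0\subseteq[n]\setminus\Omega$ with
\begin{equation}\label{szero}
|S_0|+|\Omega|/2\le n/2
\end{equation}
such that every element of $G$ that fixes $S_0$ pointwise and stabilises each region lies in $Y$.

Call a set \textbf{anchored} if it contains $S_0$ and meets every region. Call a position \textbf{standard} if its domain is anchored and it is the restriction of an element of $Y$. There is an anchored set of size at most $n/2$. Every position extends to an element of $G$, so, after moving $B$ by such an element, we may assume that a standard position exists. Any element of $G$ that extends a standard position lies in $Y$. Consequently, extensions of standard positions are standard, and so are the results of jumps from them to anchored sets.

\begin{proposition}\label{small}
If $p$ is standard and $U\subseteq\dom p$ has at most $2\eps n$ points, then some isomorphism $\varphi\in Y$ from $A$ to $B$ agrees with $p$ on $U$.
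\end{proposition}

\begin{proof}
Label each point of $\Omega$ by its region, and each other point by its own name. Also give each $u\in U$ a label of its own, which is attached to $u$ in $A$ and to $p(u)$ in $B$. Recording the labels of the indices alongside each entry gives structures $A^*$ and $B^*$ on $[n]$. We use the notation of Section \ref{signs} for $A^*$. Each block lies within a region.

Order $Z$. Let $S^+$ and $S^-$ consist of the points that are movable over their predecessors and over their successors, respectively. These sets lie in $\Omega$, and they are disjoint by Proposition \ref{mov}. Neither contains a whole region. As in Proposition \ref{boch}, we can therefore enlarge one of them, say $S^+$, to a set $S$ of size at most $|Z\cap\Omega|/2$ that meets every region contained in $Z$.

Jump from $p$ to a position $q$ whose domain consists of $S_0$, $U$, $S$ and one point from each block. It is standard and agrees with $p$ on $U$, so its extensions are partial isomorphisms from $A^*$ to $B^*$. By (\ref{half}) and (\ref{szero}), $|\dom q|+w_*/2\le n/2+2\eps n$.

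Consider the maps $p_1^{-1}p_2$, where $p_1$ and $p_2$ extend $q$, restricted to at most $3r+1$ points. By Proposition \ref{rigid}(a), they form a local system over $S$. If this system fixes all predecessors of $z\in Z$, then it fixes $z$, because either $z\in S$ or $z$ is not movable over them. So it fixes all of $Z$, which means that the extensions of $q$ agree on $Z$. Proposition \ref{rigid}(b) gives an isomorphism from $A^*$ to $B^*$, and the labels ensure that it has the required properties.
\end{proof}

The group $G\cap Y$ contains $\prod_E\Alt(E)$. All that remains is to correct the signs of $\varphi$ on the regions. For $G=A_n$, for instance, we must show that the isomorphism can be chosen to be even.

\subsection{The Structure of the Automorphism Group}\label{struct}

A permutation group is \textbf{$r$-closed} if it contains every permutation that preserves its orbits on $r$-tuples. The automorphism group of a structure is $r$-closed, and the property passes to stabilisers of points and of subsets. We need two facts about permutation groups, which are proved in the Supplementary Material. The first resembles the cellular structures of model theory; see \cite{bl}.

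\begin{proposition}\label{cell}
There is a bounded $L\ge1/\eps$ with the following property. For every $r$-closed $K\le\Sym(\Omega)$, there are a set $P$ with $|P|\le\eps|\Omega|$ and a partition $\Omega=\Omega_1\sqcup\Omega_2$ such that $K_{(P)}=H_1\times H_2$, where
\begin{enumerate}
\item $H_1$ acts on $\Omega_1$ with orbits of size at most $L$, and
\item $H_2$ acts on $\Omega_2$ as a direct product of wreath products $F_a\wr S_{m_a}$. The factor with index $a$ permutes its own $m_a\ge1/\eps$ disjoint \textbf{components}, each of size at most $L$.
\end{enumerate}
\end{proposition}

The second fact says that Bochert's base can be assembled from bounded pieces.

\begin{proposition}\label{clus}
Let $K$ act on at most $n$ points with orbits of size at most $L$, and let $Z$ be the set of points outside its blocks. There is an invariant set $P'\subseteq Z$ with $|P'|\le\eps n$, and a partition of the non-fixed points of $Z\setminus P'$ into invariant \textbf{clusters} of bounded size, with the following property. Each cluster $W$ has a subset $S_W$ of size at most $|W|/2$ that meets each of its orbits. It also has a \textbf{parent}, which is an orbit in $P'$, an orbit of blocks, or empty. Every element of $K$ that fixes each point of $S_W$ and each member of the parent fixes $W$ pointwise.
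\end{proposition}

\subsection{Orientable Sets}\label{orient}

\begin{definition}
A set $T$ is \textbf{orientable} for a group $K$ if every element of $K$ that stabilises $T$ permutes it evenly.
\end{definition}

\begin{example}
Let $K$ be the automorphism group of two or more disjoint directed edges. The set of all tails is a base, but it is not orientable, since exchanging two edges transposes two tails. Any union of edges is orientable.
\end{example}

In this subsection, $K$ is an $r$-closed group on $\Delta$ with orbits of size at most $L$. It is the automorphism group of the structure that sends each $r$-tuple to its orbit, and we use the notation of Section \ref{signs} for this structure. An orientable set $T$ meets each block $C$ in $0$, $1$, $|C|-1$ or $|C|$ points, since otherwise a double transposition in $C$ stabilises $T$ and is odd on it. Let $x(T)$ be the set of indices of the blocks for which one of the last two cases holds. If $\sigma\in\Gamma$, then $\alpha\sigma$ stabilises $T$ for some $\alpha\in\Gamma_0$, and
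\begin{equation}\label{sg}
\sgn(\alpha\sigma|_T)=(-1)^{x(T)\cdot s(\sigma)}.
\end{equation}

Let $\Delta_\chi$ be an invariant set on which every element of $K$ is even, partitioned into invariant \textbf{units} of size at most $L$. Let $\mathcal R$ be a family of disjoint invariant subsets of $Z\setminus\Delta_\chi$, each with at least three points. We write $T'$ for the set obtained from $T$ by taking the complement inside $\Delta_\chi$ and changing nothing outside it.

\begin{proposition}\label{fock}
There is a random orientable set $T\subseteq\Delta$ with the following properties.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, both $x(T)$ and $x(T')$ are accessible.
\item[(b)] For each unit $V$, let $f_V$ be a function on its subsets with $|f_V|\le L$ and $f_V(V\setminus X)=-f_V(X)$. Then $|\sum_Vf_V(T\cap V)|\le\eps n$ with probability $1-o(1)$.
\item[(c)] The expectation of
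\[
c(T)=|(T\cap Z)\setminus\Delta_\chi|+|\{E\in\mathcal R:T\cap E=\emptyset\}|
\]
is at most $|Z\setminus\Delta_\chi|/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The exterior algebra $\bigwedge\R^\Delta$ has an orthonormal basis of monomials $e_T$. A permutation $g$ that stabilises $T$ multiplies $e_T$ by $\sgn(g|_T)$. Let $\mathcal U\subseteq\R^\Delta$ consist of the vectors whose sum over each $E\in\mathcal R$ is zero. Let $\Pi_0$ be the orthogonal projection onto $\bigwedge\mathcal U$, and put
\[
\Pi=\frac1{|K|}\sum_{h\in K}h\Pi_0,\qquad \Pr(T)=\frac{\langle e_T,\Pi e_T\rangle}{\Tr\Pi}.
\]
Here $\Pi$ is an orthogonal projection that fixes $e_\emptyset$, so this is a probability distribution. If $T$ is not orientable, then $\Pi e_T=0$. For $g\in\Gamma K$, the classical trace formula for the exterior algebra gives
\begin{equation}\label{tr}
\nu(g):=\Tr(g\Pi_0)=\det(1+g|_{\mathcal U})=2^{-|\mathcal R|}\prod_{\text{cycles }\zeta\text{ of }g}\bigl(1-(-1)^{|\zeta|}\bigr).
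\end{equation}
This is non-negative, and it vanishes unless $g$ has odd order. The traces below factor over any partition of $\Delta$ into invariant sets that does not split a member of $\mathcal R$, and the analogue of (\ref{tr}) holds on each part.

(a) By (\ref{sg}), for $\sigma\in\Gamma$,
\begin{equation}\label{ft}
\mathbb E\,(-1)^{x(T)\cdot s(\sigma)}=\frac{\Tr(\Pi\sigma)}{\Tr\Pi}=\frac1{|K|\Tr\Pi}\sum_{g\in\sigma K}\nu(g).
\end{equation}
The left cosets of $K$ in $\Gamma K$ form the vector space $M=\mathbb F_2^m/\D^\perp$, on which $\Gamma K$ acts by affine maps. An element $g$ of odd order fixes the sum of any one of its orbits in $M$, so it is conjugate under $\Gamma$ to some $h\in K$. For uniformly random $\gamma\in\Gamma$, the coset of $\gamma h\gamma^{-1}$ is uniform in $(1-h)M$.

Since $\nu$ is invariant under conjugation, (\ref{ft}) is therefore a convex combination of the indicator functions of subspaces $(1-h)M$, for elements $h\in K$ of odd order. The annihilator of $(1-h)M$ is the space $\D^h$ of $h$-fixed vectors in $\D$. By Fourier inversion, the law of $x(T)$ is a mixture of the uniform laws on these spaces $\D^h$.

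If $h$ has odd order $t$, then $\D^h$ is spanned by the vectors $e+he+\dots+h^{t-1}e$ with $e$ local. The terms of each such sum are supported in at most $r$ orbits of blocks, whose total weight is at most $rL$. Applying Proposition \ref{walk} to a basis of this form shows that $x(T)$ is accessible with probability $1-o(1)$. Finally, $x(T')-x(T)$ is the indicator of the blocks in $\Delta_\chi$. It is $K$-invariant, and it lies in $\D$ because $K$ is even on $\Delta_\chi$. So $x(T')$ has the same law as $x(T)$.

(b) Let $V_1\ne V_2$ be units, and regard $f_{V_1}$ and $f_{V_2}$ as diagonal operators. The expectation of their product is a multiple of $\sum_h\Tr(f_{V_1}f_{V_2}h\Pi_0)$. Each trace factors over $V_1$, $V_2$ and the rest of $\Delta$. The first factor is
\[
\sum_{X\subseteq V_1,\ h(X)=X}f_{V_1}(X)\sgn(h|_X).
\]
If $h$ is even on $V_1$, then the terms for $X$ and $V_1\setminus X$ cancel. The last factor vanishes unless $h$ has odd order outside $V_1\cup V_2$. So, if the expectation is non-zero, an odd power of some $h$ is supported on $V_1\cup V_2$ and is odd on $V_1$.

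For a given $V_1$, this happens for at most $r\cdot L!$ units $V_2$. Otherwise, $r+1$ of these elements would restrict to the same odd permutation $a$ of $V_1$. Every $r$-tuple avoids one of the corresponding units $V_2$. Hence $a$, extended by the identity, would lie in the $r$-closed group $K$, although it is odd on $\Delta_\chi$. It follows that $\mathbb E(\sum_Vf_V)^2\le n(1+r\cdot L!)L^2$, and Chebyshev's inequality gives the claim.

(c) Let $\eta_z$ be the diagonal operator that is $-1$ on $e_T$ if $z\in T$, and $1$ otherwise. On the exterior algebra of an invariant set that contains $z$, the trace of $\eta_zh$ is a product over cycles of factors $1\pm1$, so it is non-negative. Hence $\Pr(z\in T)\le1/2$ for every $z$ outside the members of $\mathcal R$.

Now let $E\in\mathcal R$ have size $d$, and let $j$ denote the degree operator. We have $\bigwedge\R^E=\bigwedge(\mathcal U\cap\R^E)\otimes\bigwedge\R$, and $h$ acts trivially on the last factor. So the trace of $(d-1-2j)h$ on $\bigwedge(\mathcal U\cap\R^E)$ is half of the trace of $(d-2j)h=\sum_{z\in E}\eta_zh$ on $\bigwedge\R^E$, and is non-negative. Thus $\mathbb E|T\cap E|\le(d-1)/2$. Since $|T\cap E|\le d-1$ with probability one,
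\[
\max(|T\cap E|,1)\le1+\frac{d-2}{d-1}\,|T\cap E| ,
\]
and the right-hand side has expectation at most $d/2$. Summing these bounds proves (c).
\end{proof}

\subsection{The Universality Threshold}\label{threshold}

We now combine the preceding results.

\begin{theorem}\label{game}
Let $G\le S_n$ and $k\ge(\frac12+10\eps)n$. If there is a $(G,k)$-strategy from $A$ to $B$, then $B\in GA$.
\end{theorem}

\begin{proof}
We use the regions, and the sets $\Omega$, $Y$ and $S_0$, of Section \ref{upto}.

\emph{Step 1: the obstruction is a sign.}
The group $\Aut(A)\cap Y$ is $r$-closed on $\Omega$. Proposition \ref{cell} gives a set $P$ whose pointwise stabiliser is $H=H_1\times H_2$. Choose a standard position whose domain contains $P$. By Proposition \ref{small}, it agrees on $P$ with an isomorphism $\varphi\in Y$. If $\varphi\in(G\cap Y)H$, then $B\in GA$.

Suppose not. As $Y/\prod_E\Alt(E)$ is a vector space over $\mathbb F_2$, there is a union $\Omega_\chi$ of regions such that $\chi(y)=\sgn(y|_{\Omega_\chi})$ is trivial on $G\cap Y$ and on $H$, while $\chi(\varphi)=-1$.

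Call a member of the $k$-system $\varphi^{-1}\F$ \emph{admissible} if its domain is anchored and contains $P$, and it is the restriction of an element of $Y_{(P)}$. Such positions exist, and their extensions are admissible. They have two further properties.
\begin{enumerate}
\item[(J)] If $p$ is admissible and $D\supseteq P$ is anchored with $|D|\le k$, then there are an admissible $p'$ with domain $D$ and a $y\in Y$ that extends both $p$ and $p'$, with $\chi(y)=-1$.
\item[(L)] On any set of at most $\eps n$ points of its domain, an admissible position agrees with an element of $H$.
\end{enumerate}
Property (J) is a jump in $\F$, composed with $\varphi^{-1}$. Property (L) is Proposition \ref{small}, applied to the given set together with $P$. We will find a jump that forces $\chi(y)=1$.

\emph{Step 2: the clusters.}
From now on, the blocks, $Z$ and $\Gamma$ are those of $H_1$ acting on $\Omega_1$. Call a region \emph{small} if it has fewer than $1/\eps$ points. Small regions lie in $\Omega_1$, and there are at most $\eps n$ other regions. Apply Proposition \ref{clus} to $H_1$. Let $Q$ consist of $S_0$, $P$, $P'$ and one point from each region that is not small. Then $|Q|\le|S_0|+3\eps n$. Every domain below will contain $Q$.

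Call a region \emph{exposed} if it contains no block and no point of $Q$; such a region is small. For each exposed region $E$, add its fixed points to one cluster that meets $E$. If there is no such cluster, then $E$ consists of fixed points; make it a new cluster, with $S_E$ a single point. Make every remaining fixed point of $Z\setminus P'$ a cluster $W$ of its own, with $S_W=\emptyset$.

The clusters now partition $Z\setminus P'$ and still have bounded size. Each $S_W$ has size at most $|W|/2$ and meets every exposed region that $W$ meets. Applying (L) to the relevant points of $W$ and its parent gives the following.
\begin{enumerate}
\item[(C)] If two admissible positions are defined and equal on $S_W$, on $P'$ and on one point of each block, then they agree on $W$ wherever both are defined.
\end{enumerate}

\emph{Step 3: the two domains.}
Apply Proposition \ref{fock} to $H_1$, with $\Delta_\chi=\Omega_\chi\cap\Omega_1$. The units are the small regions in $\Omega_\chi$ and the remaining orbits in $\Delta_\chi$. The family $\mathcal R$ consists of the small regions in $Z\setminus\Omega_\chi$.

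Fix a point $a_E$ in each small region $E\subseteq\Omega_\chi$. If the random set misses $E$, add $a_E$ to it, and if it contains $E$, remove $a_E$. Call the result $T_1$. Any element of $H_1$ that stabilises $T_1$ fixes the altered points, so $T_1$ is still orientable. The alteration does not change $x$ or $c$, and it commutes with taking complements within a unit.

Let $T_1^\circ$ be obtained from $T_1\setminus Z$ by adding a point to each block that it misses, and removing a point from each block that it contains. It has $m+w(x(T_1))$ points. Apply Proposition \ref{fock}(b) to each of
\[
|T_1\cap V\cap Z|-\tfrac12|V\cap Z|,\qquad
|(T_1\cap V)\setminus Z|-\tfrac12|V\setminus Z|,\qquad
|T_1^\circ\cap V|-\tfrac12|V\setminus Z| .
\]
By Proposition \ref{fock}(c) and Markov's inequality, $c(T_1)\le|Z\setminus\Omega_\chi|/2+\eps n$ with probability at least $\eps$. So we can fix $T_1$ for which this holds, the three sums over $V$ have absolute value at most $\eps n$, and $x(T_1)$ and $x(T_1')$ are accessible. In particular, by (\ref{half}),
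\begin{equation}\label{circ}
|T_1^\circ|\le|\Omega_1\setminus Z|/2+\eps n .
\end{equation}

In each wreath factor of $H_2$, select $\lfloor m_a/2\rfloor$ components, and let $T_2$ be the set of points of $\Omega_\chi$ in the selected components. This set is orientable. Indeed, suppose that $h\in H_2$ stabilises it. In each factor that meets $\Omega_\chi$, the element $h$ then permutes the selected components. Its restriction to them, extended by the identity, lies in $H_2$, and $\chi$ is trivial on $H_2$.

Hence $T=T_1\cup T_2$ is orientable for $H$. Let $T'$ be obtained from $T$ by taking the complement inside $\Omega_\chi$. Let $D_0$ consist of $Q$, the points of $(T_1\cap Z)\cup T_1^\circ$ outside $\Omega_\chi$, and one point from each member of $\mathcal R$ that $T$ misses. Put
\[
D=D_0\cup(T\cap\Omega_\chi),\qquad D'=D_0\cup(T'\cap\Omega_\chi).
\]
Both sets are anchored. The set $D$ contains all of $T$, except possibly for one point in each block inside $T\setminus\Omega_\chi$, and the same holds for $D'$ and $T'$.

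Apart from $Q$, each of $D$ and $D'$ exceeds half of the available points by at most
\begin{itemize}
\item $2\eps n$ on $\Delta_\chi$, by the first two sums;
\item $2\eps n$ on the blocks outside $\Omega_\chi$, by (\ref{circ}) and the third sum;
\item $\eps n$ on $Z\setminus\Omega_\chi$, by the bound on $c$; and
\item $\eps n$ on $\Omega_2$, since $m_a\ge1/\eps$.
\end{itemize}
By (\ref{szero}), both have size at most $n/2+9\eps n$.

\emph{Step 4: each domain can be checked separately.}
We claim that, for every admissible $p$ with domain $D$, there are $h\in H$ and $\sigma\in\Gamma$ such that
\begin{equation}\label{claim}
p=h\sigma\text{ on }T\cap D,\qquad \sigma(T)=T,\qquad \sgn(\sigma|_T)=1 .
\end{equation}

First apply (L) to each pair of selected components. It shows that $p$ acts on the part of $T_2$ in each component as an element of $H_2$ does, and sends different components to different components. As the factors are full wreath products, $p$ agrees on all of $T_2$ with a single $h_2\in H_2$.

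Next we make a sequence of jumps, each of which preserves the values at the points that remain in the domain. Jump to $Q\cup(D\cap Z)\cup T_1^\circ$. Then take the clusters $W$ one at a time: add all of $W$ to the domain, and then remove $W\setminus(S_W\cup Q)$. These domains are anchored, by the choice of the sets $S_W$.

Treat first the clusters for which this operation does not increase the size of the domain. Between operations, the size is then at most the larger of its initial and final values. By the bounds in Step 3, both are at most $|Q|+|\Omega_1|/2+3\eps n\le n/2+6\eps n$. A cluster has bounded size, so all of these jumps are allowed.

Let $p_*$ be the last position, and let $q$ be its restriction to $Q$, the sets $S_W$ and one point of $T_1^\circ$ in each block. This position is admissible, and $|\dom q|+w_*/2\le n/2+3\eps n$. By (L), its extensions preserve the $H_1$-orbits on $\Omega_1^r$. By (C), they agree on $Z$. The group $H_1$ is $r$-closed, and $p_*$ reads the accessible vector $x(T_1)$. Proposition \ref{rigid}(b) therefore gives $h_1\in H_1$ and $\sigma\in\Gamma$ such that $p_*$ agrees with $h_1\sigma$ on $\Omega_1$, every extension of $q$ agrees with $h_1$ on $Z$, and $x(T_1)\cdot s(\sigma)=0$.

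When all of a cluster $W$ was in the domain, the position agreed with $p$ on $D\cap W$. By (C), it also agreed with $h_1$ on $W$. As $P'$ was never removed, $p=h_1$ on $D\cap Z$. On the blocks, we have kept every point of $T\cap D$, except possibly one in each block that $T\cap D$ contains. By (L), $p$ maps such a block onto a block, so that value is determined by the others. Hence $p=h_1h_2\sigma$ on $T\cap D$. Replacing $\sigma$ by $\alpha\sigma$ and $h_1$ by $h_1\alpha^{-1}$, with $\alpha$ as in (\ref{sg}), proves (\ref{claim}). The same argument applies to $D'$ and $T'$.

\emph{Step 5: the jump.}
Take an admissible $p$ with domain $D$, and use (J) to jump to $p'$ with domain $D'$, by way of $y$. Write $a=h\sigma$ and $b=h'\sigma'$ for the permutations that (\ref{claim}) gives for $p$ and $p'$. Then
\[
a=y\text{ on }T\cap\Omega_\chi,\qquad b=y\text{ on }\Omega_\chi\setminus T,\qquad a=b\text{ on }T\setminus\Omega_\chi .
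\]
For the last equality at a point outside $D$, we have used that $a$ and $b$ map blocks onto blocks. It follows that $a(T)=b(T)$. Both $\sigma$ and $\sigma'$ stabilise $T$, so $h'^{-1}h$ does too, and it is even on $T$ because $T$ is orientable. Therefore
\[
\sgn(b^{-1}a|_{T\cap\Omega_\chi})=\sgn(b^{-1}a|_T)=\sgn(\sigma'|_T).
\]
The permutation $b^{-1}y$ equals $b^{-1}a$ on $T\cap\Omega_\chi$ and fixes the rest of $\Omega_\chi$. So
\[
\chi(y)=\chi(b)\,\chi(b^{-1}y)=\sgn(\sigma'|_{\Omega_\chi})\,\sgn(\sigma'|_T)=\sgn(\sigma'|_{T'})=1 .
\]
This contradicts (J).
\end{proof}

Our main result follows.

\begin{theorem}[The Tensor Order of Universal Networks]\label{main}
For all $r\ge1$, $l\ge0$ and $\delta>0$, there is an $n_0$ such that, for all $n\ge n_0$,
\[
\left\lfloor\frac n2\right\rfloor\ \le\ \kappa(A_n,r,l)\ \le\ \max_{G\le S_n}\kappa(G,r,l)\ \le\ \left(\frac12+\delta\right)n .
\]
\end{theorem}

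\begin{proof}
We may assume that $\delta<1/2$. Take $\eps=\delta/11$ and $k=\lfloor(\frac12+\delta)n\rfloor$. For large $n$ we have $k-l\ge(\frac12+10\eps)n$, so the upper bound follows from Theorem \ref{game} and Proposition \ref{net}.

The lower bound is the argument of \cite{univ}. If $2k\le n-2$, then $A_n$ and $S_n$ have the same orbits on tuples of length at most $2k$. So every $A_n$-network of order $k$ is $S_n$-equivariant. Such networks cannot approximate the map whose output entries all equal $\prod_{i<j}(A_{i,\dots,i}-A_{j,\dots,j})$, which is equivariant under $A_n$ but not under $S_n$.
\end{proof}

\subsection{A Note on the Relationship between $n$ and $k$}

Three changes occur at essentially the same order. The orbit basis diagrams of \cite{pc} for two layers of order $k$ begin to give zero matrices when $2k>n$. The weight matrices between these layers determine every subgroup of $S_n$ when $2k\ge n-1$, and not before. By Theorem \ref{main}, universality for all groups follows after a further $o(n)$ orders.

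For $A_n$, this gives an abrupt transition. Below order $\lfloor n/2\rfloor$, its networks cannot detect an odd permutation of any input. At order $n/2+o(n)$, they approximate every continuous equivariant function on tensors of any fixed order.

\subsection{Adding Features and Local Symmetries}

The proof of Theorem \ref{game} only tests entries for equality. Hence Theorem \ref{main} holds, with the same $n_0$, for any number of input and output features.

The local symmetries of \cite{pc,hartford} are the case $G=S_{n_1}\times\dots\times S_{n_t}$, with $n=\sum_in_i$. Here $(\R^n)^{\otimes k}$ is a direct sum of the spaces $(\R^{n_1})^{\otimes k_1}\boxtimes\dots\boxtimes(\R^{n_t})^{\otimes k_t}$ with $\sum_ik_i=k$. So, for inputs and outputs of fixed total order, layers of total order $n/2+o(n)$ are universal, however many factors there are. The same bound holds if the factors are coupled by parity conditions, or are permuted among themselves.

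\subsection{Limitations and Discussion}

Our result concerns expressive power in the worst case. It lowers the number of entries in one hidden tensor from $n^n$ to $n^{n/2+o(n)}$, but gives no bound on the width or depth, and does not make universal networks practical. Particular groups may need far lower order, as $S_n$ does on graphs \cite{ss}.

We have not determined the lower-order term. The value of $n_0$ that comes from the proof is very large, and $r$ is held fixed. We do not know whether $n/2+O(1)$ suffices for fixed $r$ and $l$, or whether the threshold remains at $n/2$ for all $r=o(n)$.

\section{Conclusion}

We have determined asymptotically the tensor order that makes equivariant networks universal for all permutation groups of degree $n$. It is $n/2$, for every fixed order of the input and output. Bochert's argument and a walk through parity equations reduce the problem to a single sign, and a random orientable set allows one weight matrix to check that sign. Up to $o(n)$, the obstruction found for the alternating group is therefore the worst that can occur.

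\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proof of Proposition \ref{cell}}

We use Babai's theorem \cite{babai1,babai2}: a primitive group of degree $m$ that does not contain $A_m$ has order $\exp(O(\sqrt m\log^2m))$. Every permutation group $K$ has a base of size at most $\log_2|K|$, so such a group has a base of size $o(m)$. Put $\lambda=\lceil4/\eps\rceil$, let $M\ge\lambda$ be sufficiently large in terms of $\lambda$ and $r$, and put $L=\lambda M$.

\emph{Sectors and cells.}
In each orbit of size at least $\lambda$, choose a maximal chain of $K$-invariant partitions. Take the finest member whose parts have at least $\lambda$ points, and call its parts \emph{sectors}. Call the parts of the next finer member \emph{cells}. Cells have fewer than $\lambda$ points, and the stabiliser of a sector acts primitively on its cells. A sector is \emph{long} if it has $m>M$ cells, and a long sector is \emph{alternating} if this primitive group contains $A_m$.

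Let $K'$ be the subgroup that stabilises every sector, and every cell of each long sector that is not alternating. It is subnormal in $K$. On the cells of a long sector, it therefore induces either the trivial group or a group that contains $A_m$. Call the sector \emph{active} in the second case.

Put two active sectors in the same \emph{class} if $K'$ has the same kernel on their cells. Since $m>6$, the two actions are then isomorphic. Uniting corresponding cells divides the union of a class into $m$ \emph{components}, which $K'$ permutes. Call a class \emph{thin} if it has at most $\lambda$ sectors. Its components have at most $\lambda^2$ points.

\emph{Elements supported on a thin class.}
Fix a thin class with $m$ components. Let $N\trianglelefteq K'$ consist of the elements that fix every point outside it. We claim that $N$ induces at least $A_m$ on the components.

The points outside the class are partitioned into $K'$-invariant sets $V$, each of which is a sector or an orbit of size less than $\lambda$. Suppose that $K'_{(V)}$ acts trivially on our components. Then $A_m$ is a composition factor of $K'^V$. If $V$ is not an active sector, all such factors have order at most $M!<m!/2$, which is impossible. If $V$ is active, let $J$ be the kernel of $K'$ on its cells. The composition factors of $J^V$ have order at most $\lambda!$, so $J$ also acts trivially on our components. The group on our components is then a non-abelian quotient of the alternating or symmetric group $K'/J$. Hence the two kernels coincide, although $V$ is not in our class.

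So each of the normal subgroups $K'_{(V)}$ induces at least $A_m$. Their iterated commutator lies in $N$, and $A_m$ is perfect. This proves the claim.

\emph{Splitting off a wreath product.}
Choose $j+1$ distinct components. Let $F_j$ be the group induced on the last one by the elements of $N$ that stabilise it and fix the other $j$ pointwise. For $j\le m-3$, the order of $F_j$ depends only on $j$, by multiple transitivity. It is non-increasing and at most $(\lambda^2)!$. So $|F_j|=|F_{j+r}|$ for some $j\le r\cdot(\lambda^2)!$. Fix $j$ components pointwise, and let $N'$ be the resulting subgroup of $N$.

Let $f$ be a permutation of a remaining component that is induced by $N'$. It is also induced by an element of $N'$ that fixes any $r$ other components pointwise. As $N'$ is $r$-closed, $f$ extended by the identity lies in $N'$. Identify the remaining components with one another using elements of $N'$, and write $F=F_j$. Then
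\[
F\wr A_{m-j}\le N'\le F\wr S_{m-j}.
\]
The outer groups have the same orbits on $r$-tuples, so $N'=F\wr S_{m-j}$.

Fix one more component pointwise, and number it $1$. Let $g\in K'$ fix all $j+1$ components pointwise. Then $g$ normalises $N'$. After multiplication by an element of $S_{m-j-1}$, it acts on the $m-j$ components as a tuple $(1,g_2,\dots,g_{m-j})$. Its commutator with the transposition $(1\;i)$ lies in $N'$, which gives $g_i\in F$. Thus $g$ acts on the other $m-j-1$ components as an element of $F\wr S_{m-j-1}$. This group lies in $N$, so it is a direct factor of the pointwise stabiliser in $K'$ of the $j+1$ components.

\emph{The set $P$.}
Let $P$ consist of
\begin{enumerate}
\item the $j+1$ chosen components of each thin class;
\item one point from each component of each class that is not thin;
\item one point from each sector outside the thin classes; and
\item for each long sector that is not alternating, one point from each cell in a smallest base of its primitive action.
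\end{enumerate}
If $M$ is large enough, each of the four contributions has at most $|\Omega|/\lambda$ points, and $m-j-1\ge1/\eps$ in every thin class. So $|P|\le\eps|\Omega|$, and $K_{(P)}\le K'$.

Let $\Omega_2$ be the union of the unchosen components of the thin classes. It is disjoint from $P$, so the wreath products above are direct factors of $K_{(P)}$. Every other orbit of $K_{(P)}$ lies in a $K$-orbit of size less than $\lambda$, in a sector that is not long, or in a cell. It therefore has at most $L$ points. \qed

\section{Proof of Proposition \ref{clus}}

Form a directed graph whose vertices are the non-trivial orbits of $K$ on $Z$, which we call \emph{point orbits}, and the orbits of $K$ on its set of blocks. Draw an edge $O\to O'$ if $O$ is a point orbit, $O'\ne O$, and $(K_{(O')})^O$ has a base of size at most $|O|/2$. A \emph{sink} is a strongly connected component that no edge leaves. Each orbit of blocks is a sink.

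\emph{If a sink consists of point orbits, with union $V$, then $K^V$ contains no $3$-cycle.}
Suppose that it contains one, supported in the orbit $O$. Let $C$ be the block of $K^O$ that contains its support. Its conjugates generate a group containing $\Alt(C)$. So there is a subgroup $R\le K$ that induces exactly $\Alt(C)$ on $V$, fixing $V\setminus C$ pointwise.

Let $O'$ be a vertex outside the sink, put $N=K_{(O')}$, and let $N_C$ be the stabiliser of $C$ in $N$. There is no edge $O\to O'$, so $N^O$ contains a $3$-cycle by Proposition \ref{boch}. As $N^O$ is normal in the transitive group $K^O$, it contains the alternating group on each block of $K^O$, and these blocks partition $O$.

If $|C|\le4$, then some element of $N_C$ is odd on $C$. Otherwise, $|C|-2$ points from each of these blocks would form a base of $N^O$ of size at most $|O|/2$. So $N_C$ induces $\Sym(C)$ if $|C|\le4$, and at least $\Alt(C)$ if $|C|\ge5$. In both cases,
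\[
[\Alt(C),(N_C)^C]=\Alt(C).
\]
Hence $[R,N_C]$ again induces exactly $\Alt(C)$ on $V$. It acts trivially on $O'$, and on every orbit on which $R$ acts trivially.

Replace $R$ by this subgroup, and repeat for every vertex outside the sink. We obtain an element that stabilises every block of $K$ and acts as a $3$-cycle on $Z$. This contradicts Remark \ref{square}.

\emph{The clusters.}
Choose a root in each sink, and a spanning forest whose edges are directed towards the roots. Each sink lies in the tree of its own root. Put $\lambda=\lceil2L/\eps\rceil$. Working from the leaves, mark a vertex whenever its remaining subtree has at least $\lambda$ vertices, and discard that subtree from later counts. This marks at most $n/\lambda$ vertices. Then mark the root of each tree that has a marked vertex, and finally mark all orbits of blocks.

Let $P'$ be the union of the marked point orbits, so that $|P'|\le2nL/\lambda\le\eps n$. Deleting the marked vertices leaves subtrees with fewer than $\lambda$ vertices. The unions of these subtrees are the clusters.

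Suppose first that a subtree hangs from a marked vertex, and take that vertex as its parent. For each of its vertices $O$, with outgoing tree edge $O\to O'$, choose a non-empty base of $(K_{(O')})^O$ of size at most $|O|/2$. This is possible because $|O|\ge2$. The union of these bases is the required set $S_W$, by induction away from the parent.

Otherwise, the subtree is a whole tree whose sink consists of point orbits, and we take the parent to be empty. By the first part of the proof and Proposition \ref{boch}, the group induced on the union of the sink has a base that meets each of its orbits and uses at most half of its points. Choose bases for the other vertices as before. Their union is the required set $S_W$. \qed

\end{document}
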